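# Real order total variation in image processing: the learned order is the smoothness of the image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel training selects the order $r$ of the real order total variation $TV^r$ from a clean image $u_c$ and a noisy copy. We identify the limit of this order as the resolution increases. Under scaling, intermittency and nondegeneracy hypotheses on $u_c$, the order learned for the anisotropic model converges almost surely to $\sup\{r:TV^r(u_c)<\infty\}$, in every dimension. We also compute the exact error exponent of the other orders from the multifractal scaling function of $u_c$. Each of them loses a power of the resolution. For bounded $BV$ images with edges, the learned primal order of the infimal convolution regularizer RVL converges to $1$.

**Contents.** 1. Introduction. 2. Notations and preliminary results. 3. Asymptotic analysis of the training scheme. 4. Examples and insights.

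## 1. Introduction

Let $Q=\mathbb R^N/\mathbb Z^N$, and let $TV^r_{\ell^p}(u)$ be the total mass of the $r$-th order gradient $\nabla^ru$, measured in the $\ell^p$ norm. Liu and Lu [9] proposed to learn the weight, the order and the anisotropy of this regularizer from a training pair $(u_c,u_\eta)$. We consider their scheme in the form

$$
\begin{aligned}
\text{Level 1.}\quad&\text{minimize }\|u_{\alpha,r,p}-u_c\|_{L^2}^2\text{ over }(\alpha,r,p)\in\mathbb T,\\
\text{Level 2.}\quad&u_{\alpha,r,p}:=\arg\min\{\|u-u_\eta\|_{L^2}^2+\alpha TV^r_{\ell^p}(u):u\in L^2(Q)\},
\end{aligned}
$$

with the following conventions.

- The *training ground* is $\mathbb T=(0,\infty)\times[r_0,T]\times P$, with $\emptyset\ne P\subset[1,\infty]$.
- The corrupted image is $u_\eta=u_c+\eta_n$, where
$$\eta_n(x)=\sigma\sum_{\xi\in\mathbb Z^N,\ |\xi|_\infty\le n}(1+|\xi|)^{\beta-N/2}X_\xi\,(\cos2\pi\xi\cdot x+\sin2\pi\xi\cdot x),\qquad\sigma:=n^{-\beta}.\tag{1.1}$$
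Here $\beta>0$ and the $X_\xi$ are independent standard Gaussians. The case $\beta=N/2$ is *white noise*: it interpolates independent errors, of variance comparable to $1$, on $(2n+1)^N$ pixels.
- The *minimum assessment value* is $\mathrm{MAV}_n(r,p):=\inf_{\alpha>0}\|u_{\alpha,r,p}-u_c\|_{L^2}^2$.
- A parameter $(\alpha_n,r_n,p_n)$ is called *optimal* if its error is at most twice the infimum in Level 1.

Unlike [9], we use periodic boundary conditions and omit the fixed quadratic smoothing term, which would prevent convergence to an image with edges.

It is shown in [9] that the training scheme has a solution. The experiments there suggest that real orders improve the reconstruction and that Level 1 is not convex. Conditions keeping learned parameters away from the boundary of their range appear in [5, 6]. These results leave open which order is learned, and how much is gained by learning it.

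To answer, let $S_j$ be a smooth cutoff to frequencies below $2^j$. We assume that the limit

$$\zeta(q):=\lim_{j\to\infty}-\frac1j\log_2\int_Q|u_c-S_ju_c|^q\,dx\quad\text{exists in }(0,\infty)\text{ for }1\le q\le2.\tag{1.2}$$

This is the scaling function of multifractal analysis [8]. Set

$$r_*:=\zeta(1)=\sup\{r:TV^r_{\ell^p}(u_c)<\infty\}.$$

Hölder's inequality gives $\zeta(q)\le qr_*$. We call $u_c$ *intermittent* if this is strict for all $q\in(1,2]$. For example, a cusp of exponent $H$ along a hypersurface gives $\zeta(q)=1+Hq$. Our main result is the following.

**Theorem 1.1 (The learned order).** *Let $u_c$ satisfy (1.2) and be intermittent, and let $\beta\le r_0\le r_*\le T$. Almost surely, every sequence of optimal parameters has these properties.*

1. *For every $P$, $\limsup_{n\to\infty}r_n\le r_*$.*
2. *If $P=\{1\}$, $r_0>\beta$, and Assumption 2.5 holds, then $\lim_{n\to\infty}r_n=r_*$.*

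For white noise in one dimension, $p$ plays no role and Assumption 2.5 is automatic. In higher dimensions the assumption specifies the Riesz gradient and excludes degenerate images, such as functions of one coordinate.

The theorem rests on exact rates. For $r>r_*$, let $q(r)\in(1,2)$ solve $\zeta(q)=r(2-q)$. Define

$$s(r):=\begin{cases}r,&r\le r_*,\\ \zeta(q(r))/q(r),&r>r_*,\end{cases}\qquad E(s):=\frac{2s}{s+\beta}.$$

**Theorem 1.2 (The rate of each order).** *Let $u_c$ satisfy (1.2). Almost surely,*

$$\mathrm{MAV}_n(r,p)\le\sigma^{E(s(r))+o(1)}\qquad\text{for all }r\in[\beta,T],\ p\in[1,\infty].$$

*Equality holds in each of the following cases:*

1. *$r>\max\{r_*,\beta\}$, with $p$ arbitrary;*
2. *$\beta<r<r_*$ and $p=1$, under Assumption 2.5.*

Thus, in the setting of Theorem 1.1(2), every fixed order other than $r_*$ loses a power of $n$. If $r_*\notin\mathbb N$, this includes all integer orders in the training ground.

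For images with edges we can treat the full regularizer RVL of [9], recalled in Section 2.2.

**Theorem 1.3 (Images with edges).** *Let $\beta\le1$, and let $u_c\in BV(Q)\cap L^\infty(Q)$ have a jump set of positive $\mathcal H^{N-1}$ measure. Train all parameters of RVL, with primal order in $[1,T]$. Almost surely the optimal primal orders converge to $1$, and the optimal error is at most $\sigma^{E(1)+o(1)}$. If the primal order is frozen at $r>1$, the optimal error equals $\sigma^{E(r/(2r-1))+o(1)}$.*

For white noise in the plane, these two rates are $n^{-1}$ and $n^{-2r/(3r-1)}$.

Upper bounds for integer orders are well known [7, 10, 14]. For an order exceeding the smoothness of the signal, they were obtained by Simon and Shojaie [16], Bannick and Simon [2], and, through real interpolation, Miller and Hohage [12]. Our upper bound follows the same method. Converse results for wavelet $\ell^1$ penalties are in [11]. The closest precursor of Theorem 1.2(2) is the local limit theorem of Mammen and van de Geer [10] for $N=r=1$. Consistency of a learned smoothness parameter in Gaussian process regression is studied in [3].

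The new ingredients here are lower bounds for one fixed image, uniform over all weights, including weights chosen with knowledge of the noise. We proceed in two steps.

- **Step 1** (Section 3.2). Above $r_*$, a weight that removes the noise also erodes the singularities. The function $\zeta$ determines the resulting error.
- **Step 2** (Section 3.3). Below $r_*$, an exceptionally accurate reconstruction would force the dual field to be almost constant on a set of positive measure. The dual field could then not balance the noise there. This is the main part of the proof.

Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 gives examples and the cases left open.

## 2. Notations and preliminary results

We write $\|\cdot\|_q$ for the $L^q(Q)$ norm, $\eta=\eta_n$, and $\Lambda=\log n$. Constants $c,C>0$ do not depend on $n$, the dyadic level, or the training parameters. For a kernel $\phi$ on $\mathbb R^N$, put $\phi_\rho=\rho^{-N}\phi(\cdot/\rho)$.

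Fix a smooth radial function $0\le\theta\le1$, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. Let $S_j$ have symbol $\theta(2^{-j}\xi)$. Put $\Delta_0=S_0$, which is the mean, and for $j\ge1$ put

$$\Delta_j=S_j-S_{j-1},\qquad\tilde\Delta_j=\sum_{i\ge1,\ |i-j|\le1}\Delta_i.$$

Then $\tilde\Delta_j\Delta_j=\Delta_j$.

### 2.1. Real order total variation

Write $r=k-a$, with $k=\lceil r\rceil$. We allow two definitions of $\nabla^r$, both classical for integer $r$.

- The periodic *Riemann–Liouville gradient* has components $\partial_{i_1}^{1-a}\partial_{i_2}\cdots\partial_{i_k}$, where $\partial_i^\tau$ has symbol $(2\pi\mathrm i\xi_i)^\tau$. This corresponds to [9].
- The *Riesz gradient* is $\nabla^k(-\Delta)^{-a/2}$; compare [15]. For $N=1$ it is a multiple of the central Riemann–Liouville derivative.

We set $TV^r_{\ell^p}(u)=\infty$ if $\nabla^ru$ is not a measure.

**Lemma 2.1.** *For $0<r\le T$ and $j\ge1$,*

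$$c\,2^{jr}\|\Delta_ju\|_1\le\|\nabla^r\Delta_ju\|_1\le C\,2^{jr}\|\Delta_ju\|_1.$$

*Proof.* Dilates of a smooth compactly supported symbol act uniformly boundedly on $L^1$. For the first inequality, partition the annulus smoothly into sectors on which $|\xi_i|\ge|\xi|/(2\sqrt N)$. On the $i$-th sector, divide by the symbol of the component $(i,\dots,i)$. This symbol is smooth, nonzero and homogeneous of degree $r$ there.

The second inequality is immediate for the Riesz gradient. For the other gradient, use Bernstein's inequality and

$$\|\partial_i^\tau f\|_1\le C\|f\|_1^{1-\tau}\|\partial_if\|_1^\tau.$$

This holds uniformly in $0<\tau<1$, by splitting Marchaud's integral

$$\partial_i^\tau f(x)=\frac{\tau}{\Gamma(1-\tau)}\int_0^\infty\frac{f(x)-f(x-\rho e_i)}{\rho^{1+\tau}}\,d\rho$$

at $\rho=\|f\|_1/\|\partial_if\|_1$. ∎

In particular, the two expressions for $r_*$ agree.

### 2.2. Regularizers of order $r$

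**Definition 2.2.** Let $R:L^2(Q)\to[0,\infty]$ be a lower semicontinuous seminorm vanishing on constants. It has *order $r$ and weights $\omega_j>0$* if, for $j\ge1$,

$$\omega_j\|\Delta_ju\|_1\le CR(u),\qquad R(\Delta_ju)\le C\omega_j\|u\|_1,\qquad2^r\omega_j\le\omega_{j+1}\le C\omega_j.\tag{2.1}$$

Such an $R$ also has every smaller order. By Lemma 2.1, $\alpha TV^r_{\ell^p}$ has order $r$ and weights $\alpha2^{jr}$.

After absorbing normalizing factors, the regularizer of [9] with *primal order* $r$ is

$$\mathrm{RVL}(u)=\inf_{v_i\in L^1}\Big\{\alpha_0|\nabla^ru-v_0|(Q)+\sum_{i=1}^{l-1}\alpha_i|\nabla v_{i-1}-v_i|(Q)+\alpha_l|\nabla^\tau v_{l-1}|(Q)\Big\}.$$

Here $1\le l\le T$, $0<\tau\le1$, $\alpha_i>0$, and each mass uses its own $\ell^{p_i}$ norm. We include $\alpha_0TV^r_{\ell^{p_0}}$ as the case $l=0$.

**Lemma 2.3.** *RVL has order $r$, with uniform constants.*

*Proof.* Let $l\ge1$. Take $\omega_j=\min_i\alpha_i2^{j\rho_i}$, where $\rho_i=r+i$ for $i<l$ and $\rho_l=r+l-1+\tau$. Lemma 2.1 gives

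$$2^{jr}\|\Delta_ju\|_1\le C|\nabla^ru-v_0|(Q)+C\|\Delta_jv_0\|_1.$$

Repeating this for $v_0,v_1,\dots$ proves the first inequality in (2.1). For the second, let $i$ attain the minimum. Choose $v_m=\nabla^m\nabla^r\Delta_ju$ for $m<i$, and $v_m=0$ otherwise. The third is clear.

For fixed parameters, fields $v_i$ of bounded energy have bounded means and satisfy $\|\Delta_jv_i\|_1=O(2^{-j\tau})$. They are therefore precompact in $L^1$, which gives lower semicontinuity. ∎

### 2.3. The noise

**Lemma 2.4.** *Almost surely, for every $\vartheta\in(0,1]$ and all sufficiently large $n$,*

$$\|\Delta_j\eta\|_\infty\le\Lambda\sigma2^{j\beta}\qquad(j\ge0),\tag{2.2}$$

$$\inf_{|G|\ge\vartheta}\int_G|\Delta_j\eta|\ge c_\vartheta\,\sigma2^{j\beta}\qquad(\Lambda^2\le2^j\le n).\tag{2.3}$$

*Moreover, $\Delta_j\eta=0$ for $2^j>Cn$.*

*Proof.* The Gaussian field $\Delta_j\eta$ is stationary. Its standard deviation $d_j$ is at most $C\sigma2^{j\beta}$, and is comparable to this in the range of (2.3). Its supremum is controlled by its maximum on a grid of $Cn^N$ points. Hence (2.2) fails with probability at most $C\Lambda n^Ne^{-c\Lambda^2}$.

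Let $Y$ be the infimum in (2.3). Then

$$Y\ge\tfrac12\vartheta d_j\Big(\vartheta-\big|\{|\Delta_j\eta|<\tfrac12\vartheta d_j\}\big|\Big),$$

so $\mathbb EY\ge\vartheta^2d_j/4$. By Parseval's identity, $Y$ is a Lipschitz function of $(X_\xi)$ with constant $C\sigma2^{j(\beta-N/2)}$. Gaussian concentration gives

$$\mathbb P(Y<\mathbb EY/2)\le e^{-c_\vartheta2^{jN}}\le e^{-c_\vartheta\Lambda^2}.$$

Sum over $j$ and apply Borel–Cantelli, for rational $\vartheta$. ∎

We fix a realization with these properties. All later arguments are deterministic, and $n$ is always sufficiently large. The reconstruction preserves the mean of $u_\eta$, so the infimum in Level 1 is almost surely positive and optimal parameters exist.

### 2.4. The clean image

By Hölder's inequality, $\zeta$ is concave and $\zeta(q)/q$ is nonincreasing. Hence $\zeta$ is continuous on $[1,2)$. Since $\zeta(2)>0$, concavity shows that $\zeta(q)/(2-q)$ increases strictly from $r_*$ to $\infty$. Thus $q(r)$ is well defined. Setting $q(r)=1$ for $r\le r_*$, we have

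$$\kappa(r):=2-q(r)=\frac{2s(r)}{r+s(r)}.\tag{2.4}$$

For the Riesz gradient, and for either gradient when $N=1$, we can write $\nabla^r=\nabla^kA_a$. The symbol of $A_a$ is $|2\pi\xi|^{-a}$ or $(2\pi\mathrm i\xi)^{-a}$, and is zero at $\xi=0$.

**Assumption 2.5.**

1. The gradient is the Riesz gradient, or $N=1$.
2. $r_*>N/2$.
3. If $k\in\mathbb N$, $a\in[0,1]$ and $0<k-a<r_*$, then the components of $\nabla^kA_au_c\in L^1$ are simultaneously nonzero on a set of positive measure.

For white noise, condition 2 follows from $r_*>\beta$. For $N=1$, condition 3 only says that $u_c$ is not constant. Section 4 gives a simple criterion for $N\ge2$.

## 3. Asymptotic analysis of the training scheme

### 3.1. Estimates for a general regularizer

Let $R$ have order $r\in[\beta,T]$. Let $\hat u$ minimize $\|u-u_\eta\|_2^2+R(u)$, and put $w=\hat u-u_c$. The optimality conditions are

$$2|\langle\eta-w,\varphi\rangle|\le R(\varphi)\quad(\varphi\in L^2),\qquad2\langle\eta-w,\hat u\rangle=R(\hat u).\tag{3.1}$$

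Define

$$K(R)=\inf_v\{\|v-u_c\|_2^2+R(v)\},\qquad f_j=u_c-S_ju_c.$$

To a fixed number $t>0$ we associate the length

$$h=\sigma^{1/(t+\beta)},\qquad\text{so that}\qquad\sigma h^{-\beta}=h^t,\quad h^{2t}=\sigma^{E(t)}.$$

**Lemma 3.1.**

1. *If $\omega_J\ge\Lambda^3\sigma2^{J\beta}$ for some $J\ge1$, then*
$$\|w\|_2^2+R(\hat u)\le CK(R)+C\Lambda^2\sigma^22^{2J\beta}.$$
2. *Fix $t,\epsilon>0$. If $r\ge\beta+\epsilon$ and $\|w\|_2\le h^t$, then*
$$\omega_j\ge ch^t(2^jh)^r\quad(2^j\ge1/h),\qquad R(\hat u)\le CK(R)+\Lambda^Ch^{2t}.\tag{3.2}$$

*Proof.* In Assertion 1, the hypothesis extends to all $j\ge J$. Only $O(\Lambda)$ levels of $\eta$ are nonzero, so (2.1) and (2.2) give

$$2|\langle\eta,\varphi\rangle|\le2\|S_J\eta\|_2\|\varphi\|_2+2\sum_{j>J}\|\Delta_j\eta\|_\infty\|\tilde\Delta_j\varphi\|_1\le C\Lambda\sigma2^{J\beta}\|\varphi\|_2+\tfrac12R(\varphi).$$

Insert this in the minimality inequality

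$$\|w\|_2^2+R(\hat u)\le\|v-u_c\|_2^2+R(v)+2\langle\eta,\hat u-v\rangle,$$

apply Young's inequality, and minimize over $v$.

For Assertion 2, (2.1) and (3.1) imply $\|\Delta_j(\eta-w)\|_\infty\le C\omega_j$. By (2.3), there is $J$ with $2^J\asymp1/h$ and $\|\Delta_J\eta\|_1\ge2h^t$. Since $\|\Delta_Jw\|_1\le h^t$, we get $\omega_J\ge ch^t$. The first part of (3.2) now follows from (2.1). For the second, apply Assertion 1 at a level $J'$ with $2^{J'}\asymp\Lambda^{4/\epsilon}/h$. ∎

The next lemma is a version of the classical relation between $K$-functionals and thresholding; compare [4].

**Lemma 3.2.**

$$c\sup_{j\ge1}\int\min\{f_j^2,\omega_j|f_j|\}\le K(R)\le C\sum_{j\ge1}\int\min\{|\Delta_ju_c|^2,\omega_j|\Delta_ju_c|\}.$$

*Proof.* Given $v$, write $f_j=f'+f''$ with $f''=v-S_jv$. Then $\|f'\|_2\le\|u_c-v\|_2$, and summing (2.1) gives $\omega_j\|f''\|_1\le CR(v)$. The lower bound follows from

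$$\min\{f_j^2,\omega_j|f_j|\}\le4|f'|^2+2\omega_j|f''|.$$

For the upper bound, let $b_j=\Delta_ju_c\,\mathbf 1_{\{|\Delta_ju_c|>\omega_j\}}$ and $v=S_0u_c+\sum_j\tilde\Delta_jb_j$. Almost orthogonality gives $\|v-u_c\|_2^2\le C\sum_j\|\Delta_ju_c-b_j\|_2^2$. Lower semicontinuity and (2.1) give $R(v)\le C\sum_j\omega_j\|b_j\|_1$. ∎

**Lemma 3.3.** *Assume (1.2). Let $r_n\to r$ in $[\beta,T]$, let $\lambda_n\to0^+$, and let $p_n$ be arbitrary. Then*

$$K(\lambda_nTV^{r_n}_{\ell^{p_n}})\le\lambda_n^{\kappa(r)+o(1)},$$

*with equality if $r>r_*$.*

*Proof.* If $q(r)<q<2$, then $\zeta(q)>r(2-q)$. Since $\Delta_ju_c=f_{j-1}-f_j$, Lemma 3.2 gives

$$K\le C\lambda_n^{2-q}\sum_j2^{jr_n(2-q)}\|\Delta_ju_c\|_q^q\le C\lambda_n^{2-q}.$$

Let $q\downarrow q(r)$.

For the lower bound we use the tilting argument of large deviation theory. Choose $q\in(1,q(r))$ at which $H=\zeta'(q)$ exists, and choose $0<\epsilon<r(2-q)-\zeta(q)$. Concavity gives

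$$0<\zeta(2)\le\zeta(q)+(2-q)H<(2-q)(r+H),$$

so $r+H>0$. For small $\delta>0$, we have $\zeta(q\pm\delta)\ge\zeta(q)\pm\delta H-\delta\epsilon/2$. Comparing $|f_j|^q$ with $|f_j|^{q\pm\delta}$ shows that its integral outside

$$Z_j=\{2^{-j(H+\epsilon)}\le|f_j|\le2^{-j(H-\epsilon)}\}$$

is at most $2^{-j\zeta(q)-j\delta\epsilon/2+o(j)}$. Thus $\int_{Z_j}|f_j|^q=2^{-j\zeta(q)+o(j)}$.

Choose $j$ with $2^{-j(r+H)}\asymp\lambda_n$. Then $\omega_j=2^{-jH+o(j)}$, and on $Z_j$,

$$\min\{f_j^2,\omega_j|f_j|\}\ge|f_j|^q\,2^{-jH(2-q)-j\epsilon+o(j)}.$$

Lemma 3.2 and the choice of $\epsilon$ yield $K\ge c\lambda_n^{2-q}$. Let $q\uparrow q(r)$. ∎

**Proposition 3.4.** *The upper bound in Theorem 1.2 holds.*

*Proof.* Take $t=s(r)$, $2^J\asymp1/h$, and $\alpha=\Lambda^3\sigma2^{J(\beta-r)}\asymp\Lambda^3h^{t+r}$. By Lemma 3.3 and (2.4), $K(\alpha TV^r_{\ell^p})\le h^{2t+o(1)}$. Apply Lemma 3.1(1). ∎

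### 3.2. Orders above the smoothness

In the next three propositions, $n$ may run along any subsequence.

**Proposition 3.5.** *Assume (1.2). Let $r_n\to r>\max\{r_*,\beta\}$, with $\alpha_n$ and $p_n$ arbitrary. If $t>s(r)$, then eventually $\|u_{\alpha_n,r_n,p_n}-u_c\|_2>h^t$.*

*Proof.* Suppose that $\|w\|_2\le h^t$ along a subsequence. Write $V=TV^{r_n}_{\ell^{p_n}}$ and $\kappa=\kappa(r)<1$. By (3.2), $\alpha_n\ge\lambda:=ch^{t+r_n}$. The function $\alpha\mapsto K(\alpha V)/\alpha$ is nonincreasing. Multiplying the second part of (3.2) by $\lambda/\alpha_n$ therefore gives

$$\lambda V(\hat u)\le CK(\lambda V)+\Lambda^Ch^{2t}.$$

For $\delta>0$, use $\hat u$ as a competitor to obtain

$$K(h^\delta\lambda V)\le Ch^\delta K(\lambda V)+2\Lambda^Ch^{2t}.$$

By Lemma 3.3, this requires

$$\kappa(t+r+\delta)\ge\min\{\delta+\kappa(t+r),\,2t\}.$$

However, $\kappa<1$, and $\kappa(t+r)<2t$ by (2.4). Small $\delta$ gives a contradiction. ∎

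### 3.3. Orders below the smoothness

**Proposition 3.6.** *Assume (1.2) and Assumption 2.5. Let $r_n\to r\in(\beta,r_*)$, with $\alpha_n$ arbitrary. If $t>r$, then eventually $\|u_{\alpha_n,r_n,1}-u_c\|_2>h^t$.*

We first show that one-sided bounds on the top derivatives control all lower derivatives. Components of $\nabla^kW$ are denoted by $\partial_IW$, with $I\in\{1,\dots,N\}^k$. Fix a finite family $\Phi$ of smooth probability densities in the unit ball, closed under $x\mapsto-x$, with one member supported in each orthant.

**Lemma 3.7.** *Let $W$ be smooth, $\nu\ge0$ continuous, and $z^0_I\in\{\pm1\}$. Suppose that on an open set $O$,*

$$z^0_I\partial_IW\ge-C-\nu\quad\text{for all }I,\qquad|\phi_h*\nabla^mW|\le Ch^{k-m}\quad(\phi\in\Phi,\ m<k).$$

*Then there is a probability measure $\pi$ supported in $\bar B(0,kh)$ such that*

$$|\nabla^mW(x)|\le Ch^{k-m}(1+\pi*\nu(x))\qquad(m<k)$$

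*whenever $\bar B(x,kh)\subset O$.*

*Proof.* Let $f=\partial_{I'}W$ have order $k-1$. Choose $\phi\in\Phi$ supported in the orthant with signs $z^0_{(I',1)},\dots,z^0_{(I',N)}$. For $e\in\operatorname{supp}\phi$, we have $e\cdot\nabla f\ge-C(1+\nu)$ on $O$. Hence

$$f(x-he)-C\int_0^h(1+\nu(x-\rho e))\,d\rho\le f(x)\le f(x+he)+C\int_0^h(1+\nu(x+\rho e))\,d\rho.$$

Averaging against $\phi(e)$ proves the case $m=k-1$. For a derivative $f$ of lower order, use

$$|f(x)|\le|\phi_h*f(x)|+\int_0^h\!\!\int|\nabla f(x-\rho e)|\phi(e)\,de\,d\rho$$

and descend inductively. Each step gains a factor $h$ and enlarges the support by $h$. Finally, average the finitely many measures obtained. ∎

*Proof of Proposition 3.6.* Suppose that $\|w\|_2\le h^t$ along a subsequence. Decreasing $t$ enlarges $h^t$, so we may assume $t<r_*$. We may also assume that $k=\lceil r_n\rceil$ is constant. Then $a_n=k-r_n\to a\in[0,1]$.

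Write $\alpha=\alpha_n$ and $A=A_{a_n}$. Let $B$ invert $A$ on functions of mean zero and vanish on constants, so that $\nabla^{r_n}B=\nabla^k$. Tensor norms in this proof are $\ell^1$ norms.

Fix $t'\in(\max\{t,N/2\},r_*)$. Then

$$\sum_j2^{jt'}\|\Delta_ju_c\|_1<\infty.\tag{3.3}$$

Choose $\delta>0$, an odd integer $M$, and a second length $L$ such that

$$(1-\delta)t-N\delta>r,\qquad\delta(M-1)>4t,\qquad L=2^{-i}\asymp h^{1-\delta}.\tag{3.4}$$

**Step 1: the dual field.** By (3.2), $\alpha\ge ch^{t+r_n}$. By (3.3), $K(\alpha TV^{r_n}_{\ell^1})\le C\alpha$. Hence (3.2) also gives $TV^{r_n}_{\ell^1}(\hat u)\le C$. Since $\hat u$ converges to a nonconstant function, Lemma 2.1 gives $TV^{r_n}_{\ell^1}(\hat u)\ge c$. Comparison with the zero function now shows that

$$\alpha\le C\|u_\eta\|_2^2\le C\Lambda^2.$$

By (3.1) and the Hahn–Banach theorem, there is a field $z$ with $|z_I|\le1$ and

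$$2\langle\eta-w,\varphi\rangle=\alpha\int z\cdot\nabla^{r_n}\varphi\qquad(\varphi\in C^\infty(Q)).\tag{3.5}$$

Mollification does not increase total variation. By the equality in (3.1), a sufficiently fine mollification $v$ of $\hat u$ therefore satisfies, with $\mu=\nabla^{r_n}v$,

$$\|v-u_c\|_2\le2h^t,\qquad\|\mu\|_1\le C,\qquad\alpha\int(|\mu|-z\cdot\mu)\le h^{2t}.\tag{3.6}$$

Put $F=v-S_iv$ and $W=AF$. Then $\mu=S_i\mu+\nabla^kW$. The frequencies of $W$ are at least $1/(2L)$, so (3.3), (3.6) and Lemma 2.1 give

$$\|F\|_1\le CL^t,\qquad\|\nabla^mW\|_1\le CL^{k-m}\quad(0\le m\le k).\tag{3.7}$$

**Step 2: a set on which the averaged gradient has fixed signs.** Let $\varpi(y)=(1+|y|)^{-N-1}$ and

$$f^\sharp(x)=\int_{\mathbb R^N}\varpi(y)|f(x-Ly)|\,dy.$$

Then $\|f^\sharp\|_1\le C\|f\|_1$. For $\phi$ in a bounded subset of the Schwartz space,

$$|\phi_\rho*f(x')|\le C(L/\rho)^Nf^\sharp(x)\qquad(\rho\le L,\ |x'-x|\le ML).\tag{3.8}$$

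Set $g=\nabla^kA_au_c$. Assumption 2.5 provides signs $z^0_I$, a number $b>0$, and a set $\Omega$ of positive measure on which $2b\le z^0_Ig_I\le1/b$ for all $I$. We have $S_i\mu=S_i(g+g')$, where

$$g'=\nabla^{r_n}u_c-g+S_{i+1}\nabla^{r_n}(v-u_c).$$

Here $\|g'\|_1\to0$. Indeed, $\nabla^{r_n}u_c\to g$ in $L^1$ by (3.3), and the last term has $L^2$ norm at most $CL^{-r_n}h^t$. For $|x'-x|\le ML$,

$$|S_i\mu(x')-g(x)|\le C\int\varpi(y)|g(x-Ly)-g(x)|\,dy+C(g')^\sharp(x).$$

The right side tends to zero in $L^1(dx)$. By Chebyshev's inequality, there is $G\subset\Omega$ with $|G|\ge|\Omega|/2$ on which this right side is at most $b$ and

$$F^\sharp\le CL^t,\qquad\sum_j2^{jt'}(\Delta_ju_c)^\sharp\le C.\tag{3.9}$$

Let $G_d$ be the open $dL$-neighborhood of $G$. We have shown that

$$b\le z^0_IS_i\mu_I\le C\qquad\text{on }G_M.\tag{3.10}$$

**Step 3: pointwise bounds on $W$.** Put $\nu=|\mu|-z^0\cdot\mu\ge0$. Since $z^0_I\mu_I\ge-\nu$, (3.10) gives $z^0_I\partial_IW\ge-C-\nu$ on $G_M$.

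Let $\phi\in\Phi$ and $m<k$. The operator $\phi_h*\nabla^mA\Delta_j$ has kernel

$$2^{j(m-a_n)}(1+2^jh)^{-k-N}\tilde\phi_{2^{-j}},$$

where $\tilde\phi$ ranges in a bounded subset of the Schwartz space. Note that $m-a_n+N\ge0$. Summing (3.8) over $j\ge i$ and using (3.9), we obtain on $G_M$

$$|\phi_h*\nabla^mW|\le C\Lambda h^{a_n-m}(L/h)^NL^t\le Ch^{k-m}.$$

The last inequality follows from (3.4). Since $kh<L$, Lemma 3.7 yields

$$|\nabla^mW|\le Ch^{k-m}(1+\pi*\nu)\qquad\text{on }G_{M-1},\quad m<k.\tag{3.11}$$

**Step 4: a localized test function.** Let $0\le\chi\le1$ be smooth and supported in $G_M$, with $|\nabla^m\chi|\le CL^{-m}$ for $m\le k$. Put $\psi=B(\chi W)$. We claim that

$$\langle\eta-w,\psi\rangle=o(h^{t+r_n}).\tag{3.12}$$

We first bound $\|\psi\|_2$. Write

$$F=F'+\sum_{j>i}\Delta_ju_c,\qquad F'=(\mathrm{Id}-S_i)(v-u_c).$$

Multiplication by $\chi$ is uniformly bounded in the norm $\|(L^{-2}-\Delta)^{\tau/2}\cdot\|_2$ for $\tau=0,1$, hence for $\tau=a_n$ by interpolation. As $F'$ has frequencies at least $1/(2L)$,

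$$\|B(\chi AF')\|_2\le C\|F'\|_2\le Ch^t.$$

Next let $V_j=A\Delta_ju_c$, with $j>i$. The function $|V_j|+2^{-j}|\nabla V_j|$ has $L^1$ norm at most $C2^{-j(a_n+t')}$. By (3.8) and (3.9), it is bounded on $G_M$ by $C2^{-j(a_n+t')}(2^jL)^N$. Therefore

$$\|B(\chi V_j)\|_2\le\|\chi V_j\|_2^{1-a_n}\|\nabla(\chi V_j)\|_2^{a_n}\le C2^{-jt'}(2^jL)^{N/2}.$$

Since $t'>N/2$, summation gives $\|\psi\|_2\le CL^t$.

By (3.7), $\|\nabla^{r_n}\psi\|_1=\|\nabla^k(\chi W)\|_1\le C$. Hence $\|\Delta_j\psi\|_1\le C\min\{L^t,2^{-jr_n}\}$. Using (2.2) and $r>\beta$,

$$|\langle\eta,\psi\rangle|\le C\Lambda\sigma L^{t(1-\beta/r_n)}=C\Lambda h^{t+r_n}\Big(\frac{L^t}{h^{r_n}}\Big)^{1-\beta/r_n}.$$

Also $|\langle w,\psi\rangle|\le Ch^tL^t$. By (3.4), $L^t/h^{r_n}$ is bounded by a positive power of $h$. This proves (3.12).

**Step 5: the dual field is almost constant.** We derive and iterate an inequality of Caccioppoli type. Put

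$$y=z^0-z,\qquad D_d=\alpha\int_{G_d}(|y|+\nu).$$

Observe that $|y_I|=z^0_Iy_I\le2$ and $|\mu|-z\cdot\mu=\nu+y\cdot\mu$. By (3.10),

$$b|y|+\nu\le(|\mu|-z\cdot\mu)-y\cdot\nabla^kW\qquad\text{on }G_M.\tag{3.13}$$

For $1\le d\le M-2$, choose $\chi$ as in Step 4, equal to $1$ on $G_d$ and supported in $G_{d+1}$. Since $z^0$ is constant, (3.5) and (3.12) give

$$\alpha\int y\cdot\nabla^k(\chi W)=-2\langle\eta-w,\psi\rangle=o(h^{t+r_n}).$$

By Leibniz's rule and (3.11),

$$|\nabla^k(\chi W)-\chi\nabla^kW|\le C\frac hL(1+\pi*\nu)\mathbf 1_{G_{d+1}}.$$

Multiply (3.13) by $\alpha\chi$ and integrate. Use (3.6), the boundedness of $y$, and $\int_{G_{d+1}}\pi*\nu\le\int_{G_{d+2}}\nu$. The result is

$$D_d\le Ch^\delta D_{d+2}+o(h^{t+r_n}).$$

Now $D_M\le C\alpha\le C\Lambda^2$. After $(M-1)/2$ iterations, (3.4) gives

$$D_1=o(h^{t+r_n}).\tag{3.14}$$

**Step 6: contradiction.** By (2.3), we can choose $2^J\asymp1/h$ with $\int_G|\Delta_J\eta|\ge2h^t$. Thus

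$$\int_G|\Delta_J(\eta-w)|\ge h^t.$$

On the other hand, (3.5) implies $2\Delta_J(\eta-w)=-\alpha\Delta_J(\nabla^{r_n})^*y$. The operator on the right has kernel $2^{Jr_n}\tilde\phi_{2^{-J}}$, with $\tilde\phi$ bounded in the Schwartz space. Splitting this kernel at distance $L$ and using (3.14), we find

$$\int_G|\Delta_J(\eta-w)|\le Ch^{-r_n}\big(D_1+\alpha(h/L)^M\big)=o(h^t).$$

The two estimates are incompatible. ∎

### 3.4. Infimal convolution RVL

Let $u_c$ be as in Theorem 1.3. We first record that

$$\|f_j\|_\infty\le C,\qquad\|f_j\|_1\le C2^{-j},\qquad\|f_j\|_2^2\ge c2^{-j}.\tag{3.15}$$

Only the last bound needs comment. The jump set of a $BV$ function is countably rectifiable [1, Chapter 3]. It therefore contains a set $\Gamma$ of positive $\mathcal H^{N-1}$ measure lying in a Lipschitz graph.

At $x\in\Gamma$, the functions $u_c(x+2^{-j}\cdot)$ are bounded and converge in $L^1_{\rm loc}$ to a nonconstant step function. This step function differs from its smoothing on the unit ball. Hence $2^{jN}\int_{B(x,2^{-j})}f_j^2$ has a positive limit. Integrate over $\Gamma$, and use Fatou's lemma and $\mathcal H^{N-1}(\Gamma\cap B(x,\rho))\le C\rho^{N-1}$. This gives the bound for large $j$, and no $f_j$ vanishes identically.

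In particular, (1.2) holds with $\zeta\equiv1$. Thus $r_*=1$ and $s(r)=r/(2r-1)$ for $r\ge1$.

**Proposition 3.8.** *In the setting of Theorem 1.3, let $R=R_n$ have a fixed order $r>1$, with uniform constants. If $t>r/(2r-1)$, then eventually $\|w\|_2>h^t$.*

*Proof.* Suppose that $\|w\|_2\le h^t$ along a subsequence. Let $j_1$ be the first index with $\omega_{j_1}\ge1$. Lemma 3.2 and (3.15) give, for every $i\in\mathbb N$,

$$K(R)\le C\sum_j2^{-j}\min\{1,\omega_j\}\le C2^{-j_1},\qquad K(2^{-ir}R)\ge c2^{-j_1-i}.$$

Use $\hat u$ as a competitor for $K(2^{-ir}R)$. By (3.2),

$$c2^{-j_1-i}\le C2^{-j_1-ir}+2\Lambda^Ch^{2t}.$$

Since $r>1$, a large fixed $i$ yields $2^{-j_1}\le C\Lambda^Ch^{2t}$. The first part of (3.2) yields $2^{-j_1}\ge ch^{1+t/r}$. Therefore $2t\le1+t/r$, contrary to the choice of $t$. ∎

### 3.5. Proofs of the main theorems

*Proof of Theorem 1.2.* The upper bound is Proposition 3.4. In either equality case, suppose that $\mathrm{MAV}_n(r,p)<\sigma^{E(t)}$ infinitely often for some $t>s(r)$. Suitable weights then satisfy $\|w\|_2\le h^t$. This contradicts Proposition 3.5 or 3.6. ∎

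*Proof of Theorem 1.1.* The order $r_*$ belongs to the training ground. By Proposition 3.4, for each $t<r_*$ the optimal parameters eventually satisfy $\|w\|_2\le h^t$.

Let $r$ be a limit point of $(r_n)$. If $r>r_*$, intermittency gives $s(r)<r_*$, and any $t\in(s(r),r_*)$ contradicts Proposition 3.5. This proves Assertion 1. Under the hypotheses of Assertion 2, if $r<r_*$, any $t\in(r,r_*)$ contradicts Proposition 3.6. ∎

*Proof of Theorem 1.3.* The family RVL contains $\alpha TV^r_{\ell^p}$, so Proposition 3.4 gives both upper bounds. By Lemma 2.3 and Proposition 3.8, all members of primal order at least $r>1$ have error at least $\sigma^{E(r/(2r-1))+o(1)}$. Since $r/(2r-1)<1$, none of them is optimal for large $n$. ∎

## 4. Examples and insights

For images vanishing near the boundary of the unit cube, nondegeneracy is a condition on classical derivatives alone. The proof is M. Riesz's uniqueness argument [13].

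**Proposition 4.1.** *Let $u_c$ satisfy (1.2) and vanish near $\partial[0,1]^N$. For the Riesz gradient, Assumption 2.5(3) holds for every $a\in(0,1]$.*

*Proof.* Each $f=\partial_Iu_c$ is nonzero, since derivatives are injective on compactly supported distributions. Let $O$ be a ball on which $u_c=0$. For $x\in O$ and integers $l\ge1$,

$$(-\Delta)^lA_af(x)=c_l\int_{\mathbb R^N}|x-y|^{a-N-2l}f(y)\,dy,\qquad c_l\ne0,$$

where the derivatives in $f$ are moved onto the kernel. In particular, $A_af$ is analytic in $O$.

Suppose that $A_af$ vanishes in $O$. Mollify $f$ and shrink $O$ slightly. Weierstrass approximation in the variable $|x-y|^{-2}$ shows that all spherical means of $f$ centered in $O$ vanish. The analytic function $e^\Delta f$ then vanishes in $O$, so $f=0$, a contradiction. Thus each component is nonzero almost everywhere in $O$. ∎

Let $x_0$ be the center of the cube, and consider

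$$u_c(x)=\big(\tfrac19-|x-x_0|^2\big)_+^H,\qquad0<H<1,\quad N\in\{1,2\}.$$

Let $d(x)$ be the distance to the sphere $|x-x_0|=1/3$. Taylor expansion and the vanishing moments of the kernel of $S_j$ give $|f_j|\le C2^{-jH}(1+2^jd)^{-2}$. Across the sphere, the rescaled functions $2^{jH}f_j$ converge to a multiple of $\tau_+^H$ minus its smoothing, which is nonzero. Hence

$$\zeta(q)=1+Hq,\qquad r_*=1+H,\qquad s(r)=\frac{r(2H+1)}{2r-1}\quad(r\ge r_*).$$

The first derivatives are nonzero almost everywhere in the ball, so Assumption 2.5 holds for the Riesz gradient. **Every real number in $(1,2)$ is therefore the limit of the learned order for some planar image.**

For $H=1/2$, $p=1$ and white noise, Theorem 1.2 gives the following decay exponents of $\mathrm{MAV}_n$ as a power of $1/n$.

| Order $r$ | $1$ | $5/4$ | $r_*=3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|
| $N=1$ | $2/3$ | $5/7$ | $\ge3/4$ | $8/11$ | $12/17$ |
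| $N=2$ | $\ge1$ | $10/9$ | $\ge6/5$ | $8/7$ | $12/11$ |

In one dimension, a spline whose derivative of order $l-1$ has jumps similarly has $\zeta(q)=1+(l-1)q$. For white noise and $r>l$, its exact exponent is $2r(2l-1)/(4rl-1)$. Bannick and Simon [2] proved this rate as an upper bound for integer orders and conjectured that it is sharp. Theorem 1.2 establishes sharpness of the exponent in the present periodic model.

The results also bear on the nonconvexity observed in [9]. The function $E(s(r))$ increases up to $r_*$ and is nonincreasing afterwards. In the setting of Theorem 1.1(2), Propositions 3.5 and 3.6 show that every parameter with $|r-r_*|\ge\epsilon$ has error at least $n^{c_\epsilon}$ times the optimum. Local minima at such orders cannot compete with the global one.

Two questions remain open. For $N\ge2$, the lower bound below $r_*$ is proved only for $p=1$ and the Riesz gradient. It uses the flat faces of the $\ell^1$ norm and the factorization $\nabla^r=\nabla^kA_a$, and we do not claim it for other choices. Its proof also needs $r>\beta$, so it does not determine the rate of first order $TV$ on smoother planar images under white noise.
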